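# A STRONGLY CONVERGENT ALGORITHM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS WITH SEMISTRICTLY QUASICONVEX BIFUNCTIONS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Wang and Guo solved a split pseudomonotone equilibrium and fixed point problem in Hilbert spaces, for bifunctions that are convex in the second argument, of Lipschitz type and weakly continuous. We give an algorithm that converges strongly to the nearest solution, whenever a solution exists, in arbitrary Hadamard spaces. It suffices that the pseudomonotone bifunctions be continuous and semistrictly quasiconvex in the second argument, that the mapping be continuous and quasi-nonexpansive, and that the coupling operator be continuous and send segments into segments. The shrinking projection step, which we show can fail in a Hadamard space, is replaced by one explicit step along a geodesic. We also prove that plain quasiconvexity is not enough in an infinite-dimensional Hilbert space, for any deterministic method that inspects finitely many sections of the bifunction per iteration.

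**Keywords.** Split equilibrium problem; Quasiconvex bifunction; Hadamard space; Shrinking projection method; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 47H09, 65K15, 53C23.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space or, more generally, of a Hadamard space. For a bifunction $f:C\times C\to\mathbb R$, the solution sets of the equilibrium problem and of the associated Minty problem are
$$EP(f)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\},\qquad MP(f)=\{x\in C: f(y,x)\le0,\ \forall y\in C\}.$$
We call the functions $f(x,\cdot)$ the *sections* of $f$. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. In that case $EP(f)\subset MP(f)$.

Consider two spaces $X_1,X_2$, bifunctions $f_i$ on sets $C_i\subset X_i$, and mappings $A:X_1\to X_2$ and $T:C_1\to X_1$. Write $Fix(T)$ for the set of fixed points of $T$. The split equilibrium and fixed point problem asks for a point of
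$$\Gamma=\{x\in Fix(T): x\in EP(f_1),\ Ax\in EP(f_2)\}.\tag{1.1}$$
Problems of this form go back to Censor and Elfving [1]. In 2012, He [2] treated monotone bifunctions by means of resolvents.

Two schemes from 2008 underlie much of the later work. Tran, Muu and Nguyen [3] avoided resolvents with the extragradient step
$$\begin{cases}y_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|y-x_n\|^2\},\\ x_{n+1}=\operatorname{argmin}_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-x_n\|^2\}.\end{cases}\tag{1.2}$$
Takahashi, Takeuchi and Kubota [4] obtained strong convergence for a nonexpansive self-mapping $T$ of $C$ with the shrinking projection method
$$\begin{cases}h_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ D_n=\{v\in C:\|h_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=P_{D_0\cap\dots\cap D_n}x_0,\end{cases}\tag{1.3}$$
where $0\le\alpha_n\le\alpha<1$.

In 2019, Wang, Zhang, Wang and Guo [5] combined steps of these two kinds for problem (1.1). They worked in Hilbert spaces, with $A$ bounded and linear, $T$ nonexpansive and $\Gamma\ne\emptyset$, and required of both bifunctions:

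- (b1) $f(x,x)=0$, and $f$ is pseudomonotone;
- (b2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for some $c_1,c_2>0$;
- (b3) the sections are convex and subdifferentiable;
- (b4) $f$ is jointly sequentially weakly continuous.

They proved that one algorithm converges weakly to a point of $\Gamma$ [5, Theorem 3.4] and that a second converges strongly to $P_\Gamma x_0$ [5, Theorem 3.7].

Several of these hypotheses have been relaxed. Suleiman, Kumam, ur Rehman and Kumam [6] used adaptive step sizes for split equilibrium problems, and Hieu [7] dispensed with (b2) for paramonotone bifunctions. For a single equilibrium problem, Dinh and Kim [8] and Deng, Hu and Fang [9] replaced pseudomonotonicity by $MP(f)\ne\emptyset$. Bauschke, Chen and Wang [10] showed that a method of type (1.3) handles continuous quasi-nonexpansive mappings without demiclosedness. All of these results are set in Hilbert spaces, and those on equilibrium problems keep the sections convex.

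Less is known for quasiconvex sections. Yen and Muu gave two methods in Euclidean space. The first [11] relies on paramonotonicity. The second [12] converges, for semistrictly quasiconvex sections, to a quasi-solution, which is a true solution when the sections are strongly quasiconvex. Strongly quasiconvex pseudomonotone problems were also studied by Iusem and Lara [13] and, in 2026, by Després and Pischke [14] in Hadamard spaces. Such a problem has at most one solution, so there is nothing left for further constraints as in (1.1) to select.

Leaving Hilbert spaces raises another difficulty. For convex sections, (1.2) has been carried over to Hadamard spaces; see Iusem and Mohebbi [15]. Kimura [16] extended (1.3) to the real Hilbert ball, where the sets $D_n$ are convex. In a general Hadamard space they need not be convex, and Example 4.2 shows that (1.3) can then diverge.

In this paper we remove both the convexity of the sections and the linear structure from the results of [5]. For solvable pseudomonotone problems in arbitrary Hadamard spaces, Theorem 3.5 gives strong convergence to the nearest solution under the following hypotheses.

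1. The sections are quasiconvex and a sign condition holds. The latter is automatic for semistrictly quasiconvex sections.
2. Condition (b2) is dropped, and (b4) is replaced by semicontinuity in the metric topology.
3. $T$ is quasi-nonexpansive and has a closedness property weaker than continuity.
4. $A$ is continuous and sends segments into segments.

Without pseudomonotonicity, the iterates still converge strongly to a solution, provided that the Minty version of (1.1) is solvable. Proposition 4.3 shows that the sign condition cannot be omitted.

Some ingredients are borrowed. Projections onto the sets $\{f(z,\cdot)\le0\}$ were used by Iusem and Sosa [17]. Optimal averaging of two quadratic minorants is a device of Drusvyatskiy, Fazel and Roy [18] for strongly convex minimization. Proving the Cauchy property before identifying the limit follows [10]. Our contribution is to use such averaging as a substitute for (1.3) that needs no convex cuts. We apply it twice: to produce the iterates, and to produce a convergent sequence of points witnessing that a limit is not a solution.

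## 2. Preliminaries

A *Hadamard space* is a complete geodesic metric space $(X,d)$ in which
$$d((1-t)x\oplus ty,p)^2\le(1-t)d(x,p)^2+t\,d(y,p)^2-t(1-t)d(x,y)^2\tag{2.1}$$
for all $x,y,p\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point at distance $t\,d(x,y)$ from $x$ on the unique segment $[x,y]$. Hilbert spaces, hyperbolic spaces, complete $\mathbb R$-trees and their finite products are examples. A set is convex if it contains the segment between any two of its points. Strong convergence, written $\to$, means convergence in the metric. The next two facts are standard; see [19, Chapter II.2] and [20].

**Proposition 2.1.** *The map $(x,y,t)\mapsto(1-t)x\oplus ty$ is continuous.*

**Proposition 2.2.** *Let $K\subset X$ be nonempty, closed and convex. Every $x\in X$ has a unique nearest point $P_Kx$ in $K$, and $d(P_Kx,p)\le d(x,p)$ for all $p\in K$.*

A function $g:C\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if, in addition, $g(y)<g(x)$ implies $g(z)<g(x)$ for all $z\in[x,y]\setminus\{x\}$. Convex functions and strongly quasiconvex functions have this property. So does every strictly increasing transform of a convex function.

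We shall use the following conditions on $f:C\times C\to\mathbb R$:

- (c1) $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex for every $x\in C$;
- (c2) $f$ is lower semicontinuous on $C\times C$, and $f(\cdot,y)$ is upper semicontinuous for every $y\in C$;
- (c3) if $f(x,y)<0$, then $f(z,x)>0$ for some $z\in[x,y]$.

Condition (c2) refers to the metric topology and holds for every continuous $f$. Condition (c3) is a form of the upper sign property of Castellani and Giuli [21]. It implies $MP(f)\subset EP(f)$.

**Lemma 2.3.** *If $f$ satisfies (c1) and (c2) and has semistrictly quasiconvex sections, then it satisfies (c3). In particular, in a Hilbert space, (b1), (b3) and (b4) imply (c1)–(c3).*

*Proof.* Let $f(x,y)<0$. By upper semicontinuity, $f(z,y)<0$ for some $z\in[x,y]\setminus\{x\}$. Quasiconvexity gives
$$0=f(z,z)\le\max\{f(z,x),f(z,y)\},$$
so $f(z,x)\ge0>f(z,y)$. Semistrict quasiconvexity now yields $f(z,x)>f(z,z)=0$. The last assertion follows because (b4) implies norm continuity. $\square$

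**Example 2.4.** Let $g$ be continuous and quasiconvex, possibly with local minima that are not global. Then $f(x,y)=g(y)-g(x)$ is pseudomonotone and satisfies (c1)–(c3), with $z=y$ in (c3). The set $EP(f)$ consists of the global minimizers of $g$.

## 3. Main results

Throughout this section, $X_1,X_2$ are Hadamard spaces, $C_i\subset X_i$ are nonempty closed convex sets, and $f_i:C_i\times C_i\to\mathbb R$ satisfy (c1)–(c3). Both metrics are denoted by $d$. We also assume:

- (A) $A:X_1\to X_2$ is continuous, and $A([x,y])\subset[Ax,Ay]$ for all $x,y\in X_1$;
- (T) $T:C_1\to X_1$ satisfies $d(Tx,p)\le d(x,p)$ for all $x\in C_1$ and $p\in Fix(T)$, and $Tu=u$ whenever $u_n\to u$ and $Tu_n\to u$.

Under (A), preimages of closed convex sets are closed and convex. Bounded linear operators satisfy (A), as does the projection of a product onto a factor. Nonexpansive mappings satisfy (T).

Put $A_1=I$, $A_2=A$ and
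$$S=\{p\in Fix(T):p\in MP(f_1),\ Ap\in MP(f_2)\}.$$
Then $S\subset\Gamma$, with equality if $f_1$ and $f_2$ are pseudomonotone.

We first describe the step that replaces (1.3). A *chain* in a Hadamard space is a list of points $x_j$ with weights $a_j$, beginning with $(x_0,a_0)=(x_0,0)$ and built as follows. To *extend* $(x_0,a_0),\dots,(x_n,a_n)$ *using a point* $h_n$, choose
$$(v,b)\in\{(h_n,a_n),(x_0,a_0),\dots,(x_n,a_n)\}\quad\text{and}\quad t\in[0,1]$$
so as to maximize
$$(1-t)a_n+tb+t(1-t)d(x_n,v)^2.\tag{3.1}$$
Let $a_{n+1}$ be the maximum value, and set $x_{n+1}=(1-t)x_n\oplus tv$.

The weights are nondecreasing, since $t=0$ is allowed. The step is explicit, because for $v\ne x_n$ the best $t$ is
$$t=\max\Big\{0,\ \frac12-\frac{a_n-b}{2d(x_n,v)^2}\Big\}.$$

**Lemma 3.1.** *Let a chain $(x_n,a_n)$ be built using arbitrary points $h_n$.*

(i) *If a point $p$ satisfies $d(h_j,p)\le d(x_j,p)$ for all $j<n$, then*
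$$d(x_n,p)^2+a_n\le d(x_0,p)^2.\tag{3.2}$$

(ii) *If the chain is infinite and $a=\sup_na_n<\infty$, then $\{x_n\}$ and $\{h_n\}$ converge to a common point $\bar x$, and $d(x_0,\bar x)^2\le a$.*

*Proof.* (i) Inequality (3.2) is trivial at index $0$. Suppose that it holds at the indices $0,\dots,m$, where $m<n$. Since $d(h_m,p)\le d(x_m,p)$, every pair $(v,b)$ available at step $m$ satisfies $d(v,p)^2+b\le d(x_0,p)^2$. For the chosen $(v,b)$ and $t$, (2.1) and (3.1) give
$$d(x_{m+1},p)^2+a_{m+1}\le(1-t)\big[d(x_m,p)^2+a_m\big]+t\big[d(v,p)^2+b\big]\le d(x_0,p)^2.$$

(ii) Taking $(v,b)=(h_n,a_n)$ and $t=\frac12$ in (3.1), we get
$$d(x_n,h_n)^2\le4(a_{n+1}-a_n)\to0.\tag{3.3}$$
Taking $(v,b)=(x_j,a_j)$ with $j\le n$, we get
$$t(1-t)d(x_n,x_j)^2\le a_{n+1}-(1-t)a_n-ta_j,\qquad\forall t\in[0,1].\tag{3.4}$$
For $t=\frac12$ this implies $d(x_n,x_j)^2\le4(a-a_j)$. Thus $\{x_n\}$ is a Cauchy sequence. Let $\bar x$ be its limit. By (3.3), $h_n\to\bar x$ as well.

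Finally, put $j=0$ in (3.4) and let $n\to\infty$. This gives $t(1-t)d(\bar x,x_0)^2\le ta$. Divide by $t$ and let $t\downarrow0$. $\square$

The algorithm maintains a main chain $(x_n,a_n)$ in $X_1$ and an auxiliary chain in each $C_i$. An auxiliary chain may be discarded and restarted. Its last entry at iteration $n$ is denoted by $(y_n^i,b_n^i)$.

**Algorithm 3.2.** **Initialization.** Choose $x_0\in X_1$ and a sequence $\{s_n\}$ that is dense in $[0,1]$, such as the fractional parts of $n\sqrt2$. Start the main chain at $(x_0,0)$. For $i=1,2$, set $k_i=1$ and start the $i$th auxiliary chain at $(y_0^i,b_0^i)=(P_{C_i}A_ix_0,0)$. Set $n=0$.

**Step 1.** For $i=1,2$, compute
$$\begin{cases}u_n^i=P_{C_i}A_ix_n,\\ z_n^i=(1-s_n)u_n^i\oplus s_ny_n^i,\\ t_n^i=P_{L_n^i}A_ix_n,\quad\text{where }L_n^i=\{v\in C_i:f_i(z_n^i,v)\le0\}.\end{cases}$$

**Step 2.** Take a closed convex set $M_n$ with $L_n^2\subset M_n\subset X_2$ and $P_{M_n}Ax_n=t_n^2$, for example $M_n=L_n^2$. If $A^{-1}(M_n)=\emptyset$, stop. Otherwise put $v_n=P_{A^{-1}(M_n)}x_n$.

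**Step 3.** Among $Tu_n^1$, $t_n^1$ and $v_n$, let $h_n$ be a point farthest from $x_n$. Extend the main chain using $h_n$ to obtain $(x_{n+1},a_{n+1})$.

**Step 4.** For $i=1,2$, let $E_n^i=\{y\in C_i:f_i(u_n^i,y)\le-1/k_i\}$.

- If $E_n^i=\emptyset$ or $b_n^i>k_i$, increase $k_i$ by one and restart the $i$th auxiliary chain at $(y_{n+1}^i,b_{n+1}^i)=(u_n^i,0)$.
- Otherwise, extend this chain using $g_n^i=P_{E_n^i}y_n^i$ to obtain $(y_{n+1}^i,b_{n+1}^i)$.

Replace $n$ by $n+1$ and return to Step 1.

The points $y_n^i$ and $z_n^i$ lie in $C_i$ by convexity. By (c1) and (c2), the sets $L_n^i$ and $E_n^i$ are closed and convex, and $z_n^i\in L_n^i$. Hence all the projections are well defined.

**Lemma 3.3.** *Suppose that Algorithm 3.2 does not stop and that, for some $i$, $u_n^i\to u\in C_i\setminus EP(f_i)$. Then $\{y_n^i\}$ converges to a point $y\in C_i$ with $f_i(u,y)<0$.*

*Proof.* We omit the index $i$. Choose $w\in C$ with $f(u,w)<0$. Since $f(\cdot,w)$ is upper semicontinuous, there are $\delta>0$ and $N$ such that $f(u_n,w)\le-\delta$ for all $n\ge N$. Put $R=\sup_nd(u_n,w)^2<\infty$.

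Assume that there are infinitely many restarts. Then some restart, at an iteration $m\ge N$, produces a value $k\ge\max\{1/\delta,R\}$. The new chain begins at $u_m$. As long as this chain is in use, we have $w\in E_n$. Hence $E_n\ne\emptyset$, and each extension satisfies $d(g_n,w)\le d(y_n,w)$ by Proposition 2.2. Lemma 3.1(i) then gives
$$b_n\le d(u_m,w)^2\le k.$$
So this chain is never discarded, which is a contradiction.

Consequently $k$ is eventually constant, and the last chain is infinite with all weights at most $k$. By Lemma 3.1(ii), $\{y_n\}$ and $\{g_n\}$ converge to a common point $y\in C$. Since $g_n\in E_n$, lower semicontinuity yields
$$f(u,y)\le\liminf_{n\to\infty}f(u_n,g_n)\le-1/k<0.\qquad\square$$

**Lemma 3.4.** *Suppose that Algorithm 3.2 does not stop and that $\{x_n\}$ and $\{h_n\}$ converge to a common point $\bar x$. Then $\bar x\in\Gamma$.*

*Proof.* By the choice of $h_n$, the sequences $\{Tu_n^1\}$, $\{t_n^1\}$ and $\{v_n\}$ all converge to $\bar x$. Since $Av_n\in M_n$ and $A$ is continuous,
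$$d(Ax_n,t_n^2)\le d(Ax_n,Av_n)\to0.$$
Also $d(A_ix_n,u_n^i)\le d(A_ix_n,t_n^i)$, because $t_n^i\in C_i$. Therefore
$$t_n^i\to A_i\bar x,\qquad u_n^i\to A_i\bar x,\qquad A_i\bar x\in C_i\qquad(i=1,2).\tag{3.5}$$
In particular $u_n^1\to\bar x$ and $Tu_n^1\to\bar x$, so $\bar x\in Fix(T)$ by (T).

Fix $i$, put $u=A_i\bar x$, and assume that $u\notin EP(f_i)$. By Lemma 3.3, $y_n^i\to y$ with $f_i(u,y)<0$. By (c3), there is $s\in[0,1]$ such that $z=(1-s)u\oplus sy$ satisfies $f_i(z,u)>0$.

Choose a subsequence with $s_{n_j}\to s$. Proposition 2.1 gives $z_{n_j}^i\to z$. Using (3.5), (c2) and $t_n^i\in L_n^i$, we obtain
$$f_i(z,u)\le\liminf_{j\to\infty}f_i(z_{n_j}^i,t_{n_j}^i)\le0,$$
a contradiction. Thus $A_i\bar x\in EP(f_i)$ for $i=1,2$. $\square$

**Theorem 3.5.** *Let $X_1,X_2$ be Hadamard spaces, let $f_1,f_2$ satisfy (c1)–(c3), and let (A) and (T) hold.*

(i) *If $S\ne\emptyset$, then Algorithm 3.2 does not stop, and $\{x_n\}$ converges strongly to a point $\bar x\in\Gamma$ with*
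$$d(x_0,\bar x)^2+d(\bar x,p)^2\le d(x_0,p)^2,\qquad\forall p\in S.\tag{3.6}$$

(ii) *If $f_1,f_2$ are pseudomonotone and $\Gamma\ne\emptyset$, then $\{x_n\}$ converges strongly to the unique point $\bar x=P_\Gamma x_0$ of $\Gamma$ nearest to $x_0$. Moreover,*
$$d(x_n,\bar x)^2\le d(x_0,\bar x)^2-a_n\quad\text{and}\quad a_n\uparrow d(x_0,\bar x)^2.$$

(iii) *If $\Gamma=\emptyset$, then either the algorithm stops or $a_n\to\infty$.*

*Proof.* (i) Let $p\in S$. Then $A_ip\in L_n^i$ for all $n$ and $i=1,2$. In particular $p\in A^{-1}(M_n)$, so the algorithm does not stop. Proposition 2.2 and (T) give
$$d(t_n^1,p)\le d(x_n,p),\qquad d(v_n,p)\le d(x_n,p),\qquad d(Tu_n^1,p)\le d(u_n^1,p)\le d(x_n,p).$$
Hence $d(h_n,p)\le d(x_n,p)$, and (3.2) holds for every $n$. It follows that $a=\sup_na_n\le d(x_0,p)^2$.

By Lemma 3.1(ii), $\{x_n\}$ and $\{h_n\}$ converge to a point $\bar x$ with $d(x_0,\bar x)^2\le a$. By Lemma 3.4, $\bar x\in\Gamma$. Letting $n\to\infty$ in (3.2) proves (3.6).

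(ii) Here $S=\Gamma$. By (3.6), every $p\in\Gamma\setminus\{\bar x\}$ is strictly farther from $x_0$ than $\bar x$ is. Inequality (3.2) with $p=\bar x$ is the stated estimate. It also gives $a\le d(x_0,\bar x)^2$, and the reverse inequality was obtained in (i).

(iii) If the algorithm does not stop and $\{a_n\}$ is bounded, then Lemmas 3.1(ii) and 3.4 produce a point of $\Gamma$. $\square$

In Hilbert spaces, Step 2 reduces to one evaluation of the adjoint, with a step size of the kind used in [22].

**Corollary 3.6.** *Let $X_1,X_2$ be real Hilbert spaces, let $A$ be bounded and linear, and let $T$ satisfy (T). Let $f_1,f_2$ be pseudomonotone and norm continuous, with $f_i(x,x)=0$ and semistrictly quasiconvex sections. Assume that $\Gamma\ne\emptyset$. In Step 2, put $r_n=Ax_n-t_n^2$ and*
$$v_n=\begin{cases}x_n-\dfrac{\|r_n\|^2}{\|A^*r_n\|^2}A^*r_n,&r_n\ne0,\\[2mm] x_n,&r_n=0.\end{cases}$$
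*Then $\|x_n-P_\Gamma x_0\|\to0$. This applies in particular to every problem covered by [5, Theorems 3.4 and 3.7].*

*Proof.* Lemma 2.3 gives (c1)–(c3). The set $M_n=\{v:\langle r_n,v-t_n^2\rangle\le0\}$ contains $L_n^2$, and $P_{M_n}Ax_n=t_n^2$. Its preimage is
$$A^{-1}(M_n)=\{x:\langle A^*r_n,x-x_n\rangle\le-\|r_n\|^2\}.$$
This set contains $\Gamma$, so $A^*r_n\ne0$ whenever $r_n\ne0$. The displayed point $v_n$ is the projection of $x_n$ onto it. Now apply Theorem 3.5(ii). $\square$

For a fixed point problem alone, no projection is needed.

**Corollary 3.7.** *Let $T$ be a self-mapping of a Hadamard space that satisfies (T) and has a fixed point. Then the chain built using $h_n=Tx_n$ converges strongly to the fixed point nearest to $x_0$.*

*Proof.* By Lemma 3.1, $\{x_n\}$ and $\{Tx_n\}$ converge to a point $\bar x$ that satisfies the inequality in (3.6) for all $p\in Fix(T)$. By (T), $\bar x\in Fix(T)$. $\square$

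Positive curvature can be handled by building the chains in a cone. Let $X$ be a complete CAT(1) space of diameter less than $\pi/2$. Its Euclidean cone consists of the points $rx$ with $r\ge0$ and $x\in X$, where all points $0x$ are identified with one apex. The metric is
$$\hat d(rx,r'x')^2=r^2+r'^2-2rr'\cos d(x,x').$$
The cone is a Hadamard space by Berestovskii's theorem [19, I.5.9 and II.3.14].

A *lifted chain* from $x_0$ is a chain $\xi_n=\rho_nx_n$ in the cone with $\rho_0=1$. Extending it using $h_n\in X$ means extending it using $\rho_nh_n$. The radii $\rho_n$ stay positive, because $\hat d(rx,r'x')<r+r'$ for $r,r'>0$, so no segment between such points meets the apex.

**Corollary 3.8.** *Let $X_1,X_2$ be complete CAT(1) spaces of diameter at most $\Delta<\pi/2$. Assume (c1)–(c3), (A), (T) and $S\ne\emptyset$. Run Algorithm 3.2 with lifted chains over $X_1$, $C_1$ and $C_2$, and replace the test $b_n^i>k_i$ by the test that the current radius of the $i$th auxiliary chain is less than $1/k_i$. Then $\{x_n\}$ converges to a point $\bar x\in\Gamma$ with $d(x_0,\bar x)\le d(x_0,p)$ for all $p\in S$.*

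*Proof.* Propositions 2.1 and 2.2 remain true in such spaces; see [19, Chapter II.1] and [23]. We need two facts about an arbitrary lifted chain.

First, Lemma 3.1(i), applied to the apex, bounds the weights by $1$. If the chain is infinite, $\{\rho_nx_n\}$ and $\{\rho_nh_n\}$ therefore have a common limit $\bar\xi$. If also $\inf_n\rho_n>0$, then $\{x_n\}$ and $\{h_n\}$ have a common limit.

Second, suppose that $d(h_j,p)\le d(x_j,p)$ for $j<n$. Then Lemma 3.1(i) applies to $Rp$ for every $R>0$, so $\hat d(\xi_n,Rp)\le\hat d(\xi_0,Rp)$. Expanding the squares and letting $R\to\infty$ gives
$$\rho_n\ge\rho_n\cos d(x_n,p)\ge\cos d(x_0,p)\ge\cos\Delta.$$

With these facts in place of Lemma 3.1, the proof of Lemma 3.3 applies with $R=1/\cos\Delta$, and the proof of Lemma 3.4 is unchanged. As in Theorem 3.5, $d(h_n,p)\le d(x_n,p)$ for all $p\in S$. Hence $x_n\to\bar x\in\Gamma$. Finally, apply both parts of Lemma 3.1 in the cone, with the point $\eta=(\cos d(x_0,p))\,p$. This yields
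$$\sin d(x_0,\bar x)\le\hat d(\xi_0,\bar\xi)\le\hat d(\xi_0,\eta)=\sin d(x_0,p).\qquad\square$$

**Remark 3.9.** Each iteration uses two sections of each bifunction, as in [5]. Its subproblems are projections onto convex sets, even when the sections are not convex, and no constant of the problem has to be known. As in [5, Algorithm 3.5], the stored data grow with $n$. However, the projection onto an intersection of $n+1$ sets is replaced by $O(n)$ distance evaluations. We assume that the projections and emptiness tests are carried out exactly, and we claim no rate for $d(x_n,\bar x)$.

## 4. Examples

The first two examples show that neither (1.2) nor (1.3) can simply be retained under our hypotheses.

**Example 4.1.** Let $X_1=X_2=\mathbb R$, $C_1=C_2=[-1,1]$, $A=T=I$, $f_1(x,y)=y^3-x^3$ and $f_2=0$. Conditions (b1), (b2) and (b4) hold with $c_1=c_2=1$. The sections are semistrictly quasiconvex, and $\Gamma=\{-1\}$.

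For these constants, the step sizes allowed in [5] satisfy $\lambda<\frac12$. For each such $\lambda$, the function $\lambda y^3+\frac12y^2$ has the unique minimizer $0$ on $[-1,1]$. Thus both algorithms of [5], started at $x_0=0$, stop at $0\notin\Gamma$. By Corollary 3.6, Algorithm 3.2 converges to $-1$.

**Example 4.2.** Glue the half-planes $\Pi_k=\{(r,\tau)_k:r\ge0,\ \tau\in\mathbb R\}$, $k=0,1,2,\dots$, along the line $r=0$. The resulting space $X$ is the product of a complete $\mathbb R$-tree with $\mathbb R$, and so is a Hadamard space. Define
$$T(r,\tau)_k=(\max\{2-\tau,0\},\,6)_0.$$
This mapping is nonexpansive, and its only fixed point is $p=(0,6)$.

Run (1.3) with $\alpha_n=0$ and $x_0=(0,0)$, using the metric in place of the norm and allowing any nearest point as $x_{n+1}$. Put $\sigma=r$ on $\Pi_0$ and $\sigma=-r$ elsewhere. Distances from points of $\Pi_0$ are then Euclidean in the coordinates $(\sigma,\tau)$. We find
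$$Tx_0=(2,6)_0,\qquad D_0=\{\sigma+3\tau\ge10\},\qquad x_1=(1,3)_0,$$
$$Tx_1=p,\qquad D_1=\{-\sigma+3\tau\ge13\}.$$
The points of $D_1$ nearest to $x_0$ are exactly $q_k=(1.3,\,3.9)_k$ with $k\ge1$, and they all lie in $D_0$. Moreover $Tq_k=p$, and
$$d(p,q_l)^2=6.1<6.76=d(q_k,q_l)^2\qquad(l\ne k).$$
Thus the cut made at $q_k$ removes $q_k$ and keeps every other $q_l$. Whatever choices are made, $x_2,x_3,\dots$ are distinct points of the form $q_k$. They are at mutual distance $2.6$, so no subsequence converges. In contrast, the chain of Corollary 3.7 converges to $p$.

The same space carries a full split problem. Take $C_1=X_1=X$, $C_2=X_2=\mathbb R$, $A(r,\tau)_k=\tau$, and
$$f_1(x,y)=\sqrt{r(y)}-\sqrt{r(x)},\qquad f_2(x,y)=\sqrt[3]{(x-6)(y-x)}.$$
Both bifunctions are continuous and pseudomonotone. Their sections are strictly increasing transforms of convex functions, but in general are not convex. Also $f_2$ violates (b2), as one sees by taking $x=z=6$ and $y\to6$. Here $\Gamma=\{p\}$, and Theorem 3.5(ii) applies.

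Finally, we show that (c3) cannot be removed by changing the algorithm. By a *section method* we mean a deterministic procedure that produces a sequence $\{x_n\}$ and learns about $f$ only by requesting entire sections $f(q,\cdot)$. It may make finitely many adaptively chosen requests before each iterate. Scheme (1.2) and Algorithm 3.2, with fixed rules for its choices, are of this kind.

**Proposition 4.3.** *Let $H$ be an infinite-dimensional real Hilbert space. For every section method there is a bifunction $f$ on $H$ satisfying (b1), (b2) with $c_1=c_2=2$, (b4), (c1) and (c2), such that $EP(f)\ne\emptyset$ and the iterates do not converge weakly to a point of $EP(f)$.*

*Proof.* Fix a unit vector $e$ and put $\ell(x)=\langle x,e\rangle$. Let $\theta(s)=s^2/(1+s^2)$ for $s>0$ and $\theta(s)=0$ for $s\le0$. Then $0\le\theta'\le1$, and $\theta'$ is $2$-Lipschitz. Given two lists $\{e_k^+\}_{k\ge1}$ and $\{e_k^-\}_{k\ge1}$ whose entries are zero or unit vectors, define
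$$\psi^\pm(x)=\sum_{k\ge1}2^{-k}\max\{0,\,2^{-k}-|\langle x,e_k^\pm\rangle|\},$$
$$\phi(x)=\min\{1,\ \psi^+(x)+|\ell(x)-1|,\ \psi^-(x)+|\ell(x)+1|\},$$
$$f(x,y)=-\phi(x)\,\theta(\ell(y)-\ell(x)).$$

The series converge uniformly, so $\phi$ is weakly continuous. This gives (b4) and (c2). Since $f\le0$ and $f(x,x)=0$, (b1) holds. Each section is a nonincreasing function of $\ell(y)$, which gives (c1). As $\phi$ is $2$-Lipschitz with values in $[0,1]$, the gradient $\nabla_2f(x,w)$ is $4$-Lipschitz in $x$. Integrating $\nabla_2f(x,\cdot)-\nabla_2f(y,\cdot)$ along $[y,z]$ yields
$$f(x,z)-f(x,y)-f(y,z)\le4\|x-y\|\,\|y-z\|,$$
and (b2) follows with $c_1=c_2=2$. Clearly $EP(f)=\phi^{-1}(0)$.

We build the lists while the method runs. Initially all entries are zero, and each request is answered using the current lists. After the method produces $x_n$, select the list $+$ if $\ell(x_n)\le0$, and the list $-$ otherwise. Replace the first zero entry of the selected list by a unit vector orthogonal to $e$, to all points requested so far, and to all entries already assigned.

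Such a replacement does not change $\phi(q)$, and hence does not change $f(q,\cdot)$, at any earlier request $q$. Therefore $\{x_n\}$ is the sequence that the method generates for the bifunction defined by the final lists.

Call a final list *full* if it has no zero entry. At least one list is full. If the list $\pm$ is full, then $\phi$ vanishes at $\pm e+\sum_k2^{-k}e_k^\pm$, so $EP(f)\ne\emptyset$. If the list $\pm$ is not full, then $\psi^\pm>0$ everywhere.

Suppose that $\{x_n\}$ converges weakly to a point $\bar x$ with $\phi(\bar x)=0$. There are two cases. If $\psi^+(\bar x)=0$ and $\ell(\bar x)=1$, then the list $+$ is full, so $\ell(x_n)\le0$ infinitely often. If $\psi^-(\bar x)=0$ and $\ell(\bar x)=-1$, then the list $-$ is full, so $\ell(x_n)>0$ infinitely often. Both cases contradict $\ell(x_n)\to\ell(\bar x)$. $\square$

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

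[2] Z. He, The split equilibrium problem and its convergence algorithms, J. Inequal. Appl. 2012 (2012), Article ID 162.

[3] D.Q. Tran, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749–776.

[4] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[5] S. Wang, Y. Zhang, W. Wang, H. Guo, Extragradient algorithms for split pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces, J. Nonlinear Funct. Anal. 2019 (2019), Article ID 26.

[6] Y.I. Suleiman, P. Kumam, H. ur Rehman, W. Kumam, A new extragradient algorithm with adaptive step-size for solving split equilibrium problems, J. Inequal. Appl. 2021 (2021), Article ID 136.

[7] D.V. Hieu, Projection methods for solving split equilibrium problems, arXiv:1904.07600.

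[8] B.V. Dinh, D.S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, J. Comput. Appl. Math. 302 (2016), 106–117.

[9] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[10] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, J. Nonlinear Convex Anal. 15 (2014), 129–135.

[11] L.H. Yen, L.D. Muu, A subgradient method for equilibrium problems involving quasiconvex bifunction, Oper. Res. Lett. 48 (2020), 579–583.

[12] L.H. Yen, L.D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, arXiv:2112.03483.

[13] A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, J. Optim. Theory Appl. 193 (2022), 443–461.

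[14] L.M. Després, N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

[15] A.N. Iusem, V. Mohebbi, Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces, Comput. Appl. Math. 39 (2020), Article ID 44.

[16] Y. Kimura, Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball, Abstr. Appl. Anal. 2010 (2010), Article ID 582475.

[17] A.N. Iusem, W. Sosa, Iterative algorithms for equilibrium problems, Optimization 52 (2003), 301–316.

[18] D. Drusvyatskiy, M. Fazel, S. Roy, An optimal first order method based on optimal quadratic averaging, SIAM J. Optim. 28 (2018), 251–271.

[19] M.R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[20] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

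[21] M. Castellani, M. Giuli, Refinements of existence results for relaxed quasimonotone equilibrium problems, J. Global Optim. 57 (2013), 1213–1227.

[22] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), Article ID 085004.

[23] R. Espínola, A. Fernández-León, CAT(k)-spaces, weak convergence and fixed points, J. Math. Anal. Appl. 353 (2009), 410–427.
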